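# A Sharp Noise Threshold for Out-of-Distribution Prediction with Causal Semantic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Semantic Generative model (CSG), domains share their causal mechanisms and differ in the latent prior. Liu et al. (2021) bound the out-of-distribution (OOD) error by the Fisher divergence $F$ between the priors, to leading order as the observation noise vanishes. We determine how far this guarantee extends. The answer changes abruptly at $\theta=1$, where $\theta$ is the noise variance times the curvature bound of the training log-density. For $\theta<1$, the error is linear in $F$ with a dimension-free constant, which we find exactly for regression and up to an absolute factor, as $\theta\uparrow1$, for classification. For $\theta>1$ and a bounded density ratio, the optimal rate in each fixed dimension is $F^{2/(1+\theta)}$ up to logarithms. For every $\theta>1$, we also construct $d$-dimensional models with $F\le e^{-cd}$ and density ratio at most 2 on which no predictor asymptotically beats the constant guess $1/2$. This holds even if the predictor knows the true mechanisms and sees $e^{cd}$ unlabeled test inputs.

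## 1 Introduction

A main reason to learn causal representations is that causal mechanisms should survive a change of domain. Liu et al. [1] make this precise with the CSG. A semantic factor $s$ and a variation factor $v$ generate the input $x$, only $s$ generates the label $y$, and a new domain changes only the prior of $(s,v)$. When $x$ is noisy, inference of $s$ depends on the prior, so even a perfectly identified model makes OOD errors. Their OOD generalization theorem bounds the squared error by

$$\sigma_\mu^4\,B_{f^{-1}}^4B_g^2\;\mathbb E_{\tilde p_{s,v}}\|\nabla\log(\tilde p_{s,v}/p_{s,v})\|^2. \tag{1}$$

Here $p_{s,v}$ and $\tilde p_{s,v}$ are the training and test priors, $\sigma_\mu^2$ is the total noise variance, and the $B$'s are Lipschitz constants of the mechanisms.

The Fisher divergence in (1) is attractive because it can be tiny for a large shift, such as a reweighting of well-separated clusters. However, (1) is the leading term of a small-noise expansion. The case for causal invariance in [1] rests on inputs that are noisy enough to be ambiguous, and the expansion does not say what happens for them.

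In this work, we find the noise level at which the Fisher divergence stops being a dimension-free measure of domain change, and we show what remains beyond that level. Our contributions are as follows.

- **The threshold.** For $\theta<1$ we give non-asymptotic, dimension-free bounds. For every $\theta>1$ we construct shifts with exponentially small Fisher divergence that defeat all OOD generalization and unsupervised adaptation methods. An upper bound shows that the exponential scale is correct.
- **The exponent.** For $\theta>1$ and fixed dimension, the optimal power of the Fisher divergence is $2/(1+\theta)$. This is also the optimal power in a data processing inequality for Fisher divergence under Gaussian noise.

**Table 1:** Results for binary labels and density ratio at most 2.

| Noise level | Size of $F$ needed for a small error | Error as $F\to0$, $d$ fixed |
|---|---|---|
| $\theta<1$, near 1 | $\Theta(1/\log\frac1{1-\theta})$, worst case over $d$ | $O(F)$ |
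| $\theta=1$ | between orders $1/\log d$ and $1/\log\log d$ | $O(F\log(1/F))$ |
| $\theta>1$ | $e^{-\Theta(d)}$ | $F^{2/(1+\theta)+o(1)}$ |

## 2 Related Work

**Fisher divergence under Gaussian noise.** The closest work is by Wibisono [2]. He proves that Gaussian noise cannot increase the Fisher divergence to a log-concave reference, and gives a non-log-concave example in which it initially does. Chewi and Wibisono [3] apply this calculus to references with bounded curvature, in the range $\theta<1$. We know of no earlier sharp bound under a curvature assumption alone for $\theta>1$. Our logarithmic bound for $\theta<1$ adapts a computation that Klartag and Putterman [4] made for log-concave measures.

**Posterior stability.** Sprungk [5] studies the stability of posteriors under prior perturbations in other distances. Passing from Fisher divergence to Wasserstein distance under strong log-concavity is standard [6, 7], and the upper bound in our Thm. 1(i) is a direct application. The difficulty for $\theta>1$ is that posteriors can be multimodal.

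**Blindness of scores.** The Fisher divergence is known to miss the weights of separated modes [8, 9]. This alone does not harm prediction, because the input may reveal the mode. A counterexample needs regions that a deep barrier separates but the noise still confuses. We determine when bounded curvature allows both.

**Borrowed tools.** Our upper bound for $\theta>1$ combines the double envelope of Lasry and Lions [10] with a comparison in the style of Holley and Stroock [11]. It also uses the known sub-Gaussianity of the score [12]. Our high-dimensional example hides a bit in a coset of a code, as in wiretap coding [13].

## 3 The Model

We use the CSG of [1] with isotropic Gaussian noise. The latent variable is $(s,v)\in\mathbb R^d$, and

$$x=f(s,v)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad \mathbb E[y\mid s,v,x]=g(s).$$

Here $f$ is a diffeomorphism of $\mathbb R^d$ and $y$ is scalar. For binary $y\in\{0,1\}$, $g$ takes values in $[0,1]$.

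Let $p$ and $q$ be the training and test densities of the noise-free input $u=f(s,v)$, and write $\bar g(u)=g(s)$. These objects do not depend on the latent parameterization. Let $\gamma$ be the density of $\sigma\xi$, and let $I(q\|p)=\mathbb E_q\|\nabla\log(q/p)\|^2$. Matrix norms are operator norms unless marked otherwise.

**Definition 1 (shift and error).** The size of the shift is $F=\sigma^2I(q\|p)$. The risk of a predictor $\hat y$ is

$$\mathcal R_q(\hat y)=\mathbb E_{x\sim q*\gamma}\big(\hat y(x)-\mathbb E_q[y|x]\big)^2.$$

The OOD error is $\mathrm{Err}=\mathcal R_q(\mathbb E_p[y|\,\cdot\,])$.

A semantic-identified CSG predicts with $\mathbb E_p[y|x]$, so $\mathrm{Err}$ is the quantity bounded by (1). Our lower bounds apply to all predictors and use the following class of examples.

**Definition 2 (regular pair).** A *regular pair at level $\theta$* consists of:

- a binary CSG with scalar $s$ and $g(s)=1/(1+e^{-s})$, whose $f$ has bounded derivatives of orders one to three and a Lipschitz inverse;
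- a training density $p$ with $\sigma^2\|\nabla^2\log p\|\le\theta$, and two test densities $q_+,q_-\le2p$.

All three log-densities must have bounded first and second derivatives. The *risk* of the pair is $\inf_{\hat y}\max_\pm\mathcal R_{q_\pm}(\hat y)$.

The predictor in this infimum may know everything except which test domain occurs. In particular, the risk of the pair is a lower bound on $\mathrm{Err}$ for one of $q_\pm$.

## 4 Method

We describe the components of our examples. Rescaling $u$ lets us take $\sigma=1$ here and in all proofs.

### 4.1 A Double Well

For $R\ge8$, let $Q_0$ be the even function with $Q_0(R)=0$ and

$$Q_0'(t)=\begin{cases}-\theta t,&0\le t\le R/2,\\ \theta(t-R),&R/2\le t\le R+1,\\ \theta,&t\ge R+1.\end{cases}$$

Let $Q$ be its convolution with a fixed smooth even probability density supported in $[-1,1]$. Define the density $m=m_{\theta,R}\propto e^{-Q}$.

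The barrier between the wells has height $H=\theta R^2/4$, so reweighting them costs Fisher divergence $O(e^{-H})$. For $\theta>1$, the noise confuses the wells with probability about $e^{-2H/(1+\theta)}$, which is much larger (Lemma 3).

### 4.2 Amplification by Parities and Codes

Fix a smooth, odd, nondecreasing function $\vartheta$ that equals $\pi/2$ on $[1,\infty)$. Put $h=\sin\vartheta$. The *soft parity* of width $b$ is

$$S(v)=\prod_{i=1}^nh(v_i/b).$$

Under $m^{\otimes n}$, we can choose $n$ so that typically no coordinate is near the top of the barrier, while the noise confuses many coordinates. The parity is then a well-defined bit that the input almost completely hides.

The Hessian of $S$ is $O(b^{-2})$ regardless of $n$. We can therefore force many such bits to lie near an error-correcting code while adding arbitrarily little curvature. This is why the construction works for every $\theta>1$.

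## 5 Theory

All proofs are in Appx. A. The upper bounds use the following assumption.

**Assumption 1.** The training density is $p=e^{-V}$ with $V\in C^2$ and $\sigma^2\|\nabla^2V\|\le\theta$, where $\theta>0$. The function $\varphi=\sqrt{q/p}$ is locally Lipschitz, and $0<F<\infty$.

### 5.1 OOD Generalization up to the Threshold

**Theorem 1 (subcritical and critical bounds).** Let Assumption 1 hold.

**(i)** If $\theta<1$ and $\bar g$ is $L$-Lipschitz, then
$$\mathrm{Err}\le\frac{\sigma^2L^2F}{(1-\theta)^2}.$$
The constant is optimal for every $\theta\in(0,1)$.

**(ii)** If $\theta<1$ and $y$ is binary, then
$$\mathrm{Err}\le\frac F{4\theta}\log\frac1{1-\theta}.$$

**(iii)** If $\theta=1$, $y$ is binary and $q\le Mp$, then
$$\mathrm{Err}\le\frac F4\Big(1+\log\big(2+2M\sqrt d/F\big)\Big).$$

**Theorem 2 (the logarithm is necessary).** There are absolute constants $c,C>0$ with the following properties.

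**(i)** For each $\theta<1$ close enough to 1, some regular pair at level $\theta$ has risk at least $c$ and $F(q_\pm)\le C/\log\frac1{1-\theta}$.

**(ii)** In every large dimension $d$, some regular pair at level 1 has risk at least $c$ and $F(q_\pm)\le C/\log\log d$.

**Remark.** By the chain rule, $L\le B_gB_{f^{-1}}$ and $I(q\|p)\le B_{f^{-1}}^2I(\tilde p_{s,v}\|p_{s,v})$. Thus Thm. 1(i) gives (1) with no remainder, and with $\sigma^4/(1-\theta)^2$ in place of $\sigma_\mu^4=d^2\sigma^4$.

### 5.2 OOD Generalization beyond the Threshold

**Theorem 3 (optimal exponent).** Let $\theta>1$ and $\alpha=2/(1+\theta)$.

**(i)** Let Assumption 1 hold, let $y$ be binary, and let $q\le Mp$. For every $w\ge d$,
$$\mathrm{Err}\le w\,e^{(\theta-1)w/4}F+M(ew/d)^{d/2}e^{-w/2}. \tag{2}$$
In particular, for $d\ge2$ and small $F$,
$$\mathrm{Err}\le C_{d,M}\,F^\alpha\log^{d/2}(1/F).$$

**(ii)** For every $d\ge2$ and every small $F_0>0$, some regular pair at level $\theta$ has $F(q_\pm)\le F_0$ and risk at least
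$$c_\theta\,F_0^\alpha\big/\sqrt{\log(1/F_0)}.$$

**Corollary 1 (data processing).** Fix $d\ge1$, $\theta>1$ and $M\ge2$. Under Assumption 1, the supremum of $\sigma^2I(q*\gamma\|p*\gamma)$ over pairs with $q\le Mp$ and $F\le F_0$ is $F_0^{2/(1+\theta)+o(1)}$ as $F_0\to0$.

**Remark.** Some overlap condition is necessary. Without one, for any $\theta>1$ and $d=2$, the error can stay above an absolute constant while $F\to0$ (Appx. A.3).

### 5.3 High Dimension and Domain Adaptation

**Theorem 4 (exponential failure).** For every $\theta>1$ there is $c>0$, depending only on $\min\{\theta,2\}$, such that every large dimension $d$ admits a regular pair at level $\theta$ with the following properties.

**(i)** The shifts are exponentially small: $F(q_\pm)\le e^{-c\theta d}$.

**(ii)** The test inputs are nearly indistinguishable: $\mathrm{TV}(q_+*\gamma,q_-*\gamma)\le e^{-2cd}$.

**(iii)** The labels are opposite: $q_+(y=1)\to1$ and $q_-(y=1)\to0$ as $d\to\infty$.

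**(iv)** Any method that knows $p,f,g$ and sees at most $e^{cd}$ independent unlabeled test inputs has expected risk at least $1/4-o(1)$ on one of $q_\pm$.

In units where $\sigma=1$, the Jacobian of $f$ is uniformly $I+o(1)$. All three densities have curvature at most $\theta$ in both $u$ and $(s,v)$, and (i) holds in both coordinate systems.

**Remarks.** **(1)** The constant predictor $1/2$ always has risk at most $1/4$, so (iv) is the largest possible failure.

**(2)** Take $w=(1+\delta)d$ in (2), with $\delta>0$ small. For fixed $M$, the error then tends to zero whenever $F\le e^{-Cd}$ with $C>(\theta-1)/4$. So the critical size of $F$ is $e^{-\Theta(d)}$ for each $\theta>1$. For $\theta\ge2$ it is $e^{-\Theta(\theta d)}$ with absolute constants.

**(3)** Thm. 4 is consistent with [1]. Their expansion fixes the model and sends $\sigma$, and hence $\theta$, to zero. Their adaptation theorem assumes an exact fit to the test input distribution. Part (ii) shows that an exponentially accurate fit can be insufficient.

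## 6 Conclusion and Discussion

Under a curvature bound, the Fisher divergence gives a dimension-free OOD guarantee exactly when $\theta<1$. Above this level it must be exponentially small in the dimension, and its optimal power falls to $2/(1+\theta)$. Our lower bounds give the learner the true mechanisms, so better identification cannot remove them.

Three quantitative gaps remain. We do not determine the dimension dependence at $\theta=1$, the logarithmic power in Thm. 3, or the best $c$ in Thm. 4. Our analysis also assumes isotropic Gaussian noise and a full-dimensional latent space.

# Appendix

## A Proofs

We take $\sigma=1$. The posteriors of $u$ given $x$ are denoted $p_x$ and $q_x$, and $\Phi$ is the standard normal distribution function.

We use two standard inequalities [6]. If $\pi\propto e^{-U}$ and $U-\lambda\|\cdot\|^2/2$ is convex for some $\lambda>0$, then

$$\mathrm{Var}_\pi(\psi)\le\lambda^{-1}\mathbb E_\pi\|\nabla\psi\|^2,\qquad W_2^2(\pi',\pi)\le\lambda^{-2}I(\pi'\|\pi) \tag{3}$$

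for locally Lipschitz functions $\psi$ and densities $\pi'$. The first is the Poincaré inequality. The second combines the log-Sobolev and Talagrand inequalities.

**Lemma 1.** We have $\mathbb E_{q*\gamma}\mathrm{TV}(p_x,q_x)^2\le\mathbb E_{p*\gamma}\mathrm{Var}_{p_x}(\varphi)$. For binary $y$, the left side is at least $\mathrm{Err}$.

*Proof.* Put $N(x)=\mathbb E_{p_x}\varphi^2=(q*\gamma)(x)/(p*\gamma)(x)$, so that $q_x=\varphi^2p_x/N(x)$. Le Cam's inequality gives

$$\mathrm{TV}(p_x,q_x)^2\le1-\Big(\int\sqrt{p_xq_x}\Big)^2=\frac{\mathrm{Var}_{p_x}(\varphi)}{N(x)}.$$

Integrate against $q*\gamma$. The second claim follows from $0\le\bar g\le1$. ∎

**Lemma 2 (convex majorant).** Let $U\in C^2$ satisfy $-\Theta I\preceq\nabla^2U\preceq KI$, with $\Theta\ge0$ and $K>0$. Put $T(u)=u-\nabla U(u)/K$ and $\kappa=K\Theta/(K+\Theta)$. For every point $x$ and every $\delta>0$, there is a $(1/\delta+1/K)^{-1}$-strongly convex function $\tilde U$ with

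$$U(u)\le\tilde U(u)\le U(u)+\tfrac{\kappa+\delta}2\|T(u)-x\|^2.$$

*Proof.* Translate so that $x=0$. Define the possibly infinite function

$$A(z)=\sup_u\big\{U(u)-\tfrac K2\|u-z\|^2\big\}.$$

Then $U(u)\le A(z)+\frac K2\|u-z\|^2$. Equality holds at $z=T(u)$, because the expression in braces is then concave and stationary at $u$.

We have the identity

$$\Theta\|u\|^2+K\|u-z\|^2=\kappa\|z\|^2+(K+\Theta)\big\|u-\tfrac K{K+\Theta}z\big\|^2.$$

The function $U_1=U+\frac\Theta2\|\cdot\|^2$ is convex, and the identity gives

$$A(z)+\tfrac\kappa2\|z\|^2=\sup_e\Big\{U_1\big(\tfrac K{K+\Theta}z+e\big)-\tfrac{K+\Theta}2\|e\|^2\Big\}.$$

This is a supremum of convex functions of $z$, so it is convex. Now set

$$\tilde U(u)=\inf_z\big\{A(z)+\tfrac{\kappa+\delta}2\|z\|^2+\tfrac K2\|u-z\|^2\big\}.$$

Then $\tilde U\ge U$, and the choice $z=T(u)$ gives the upper bound.

For $\lambda=(1/\delta+1/K)^{-1}$, the quadratic form $\delta\|z\|^2+K\|u-z\|^2-\lambda\|u\|^2$ is nonnegative, hence convex. So $\tilde U-\frac\lambda2\|\cdot\|^2$ is a partial infimum of a jointly convex function, and is convex. ∎

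**Lemma 3 (double well).** Let $t\sim m_{\theta,R}$ and $x=t+\xi$. Let $\omega=\mathbb E\,\Phi(-|t|)$ be the probability that $x$ and $t$ have different signs. Constants below depend only on $\theta$.

**(a)** We have $|Q''|\le\theta$ and $m\asymp e^{-Q_0}$, uniformly for $\theta$ in compact subsets of $(0,\infty)$. In particular, $m(0)\asymp e^{-H}$. For $|t|\le R/2-1$, we have $m(t)=m(0)e^{\theta t^2/2}$.

**(b)** Let $\theta>1$, let $\alpha=2/(1+\theta)$, and let $R$ be large. For $|x|\le1/R$, we have $(m*\gamma)(x)\asymp e^{-\alpha H}$, and each of $\{t\ge1\}$ and $\{t\le-1\}$ has posterior probability at least $c$. Consequently $\omega\ge ce^{-\alpha H}/R$.

*Proof.* (a) The derivative $Q_0'$ is $\theta$-Lipschitz and the mollifier is even. Hence $|Q''|\le\theta$ and $|Q-Q_0|\le\theta/2$. Direct integration gives $\int e^{-Q_0}\asymp1$. On $[-R/2,R/2]$ we have $Q_0=H-\theta t^2/2$, and mollification changes a quadratic only by a constant.

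(b) Put $t_*=\theta R/(1+\theta)\in(R/2,R)$. For $R/2\le|t|\le R+1$,

$$Q_0(t)+t^2/2=\alpha H+\tfrac{1+\theta}2(|t|-t_*)^2.$$

The left side is at least $(1+\theta)R^2/8$ for $|t|\le R/2$, and at least $t^2/2$ for $|t|\ge R+1$. Both $(1+\theta)/8$ and $1/2$ strictly exceed $\alpha H/R^2=\theta/(2+2\theta)$.

Thus, for $|x|\le1/R$, the integrals of $e^{-Q_0(t)-t^2/2+tx}$ over $\mathbb R$, over $[1,\infty)$ and over $(-\infty,-1]$ all have order $e^{-\alpha H}$. This proves the first two claims. The event $\{0<x<1/R,\ t\le-1\}$ gives the last. ∎

**Lemma 4 (soft parity).** With $C$ absolute, $\|\nabla S\|\le C/b$ and $\|\nabla^2S\|\le C/b^2$.

*Proof.* Let $P(a)=\prod_i\sin a_i$. Consider independent trials with success probabilities $\cos^2a_i$. Then $\|\nabla P\|^2$ is the probability of exactly one success. The squared Frobenius norm of the off-diagonal part of $\nabla^2P$ is twice the probability of exactly two successes. The diagonal part is $-P\cdot I$.

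So $\|\nabla P\|\le1$ and $\|\nabla^2P\|\le1+\sqrt2$. Apply the chain rule with $a_i=\vartheta(v_i/b)$. ∎

Let $\nu(t)\propto1/\cosh(t/2)$. It satisfies $|(\log\nu)'|\le1/2$ and $|(\log\nu)''|\le1/4$. To raise the dimension of a regular pair, we append independent $\nu$-distributed coordinates to $v$ in all three domains.

**Lemma 5 (two test domains).** Let $r$ be a smooth positive density on $\mathbb R^{d-1}$. Let $\Gamma:\mathbb R^{d-1}\to[-1,1]$ be smooth with $\mathbb E_r\Gamma=0$. For $\rho\in(0,1)$ and $\Lambda>0$, take logistic $g$ and

$$f(s,v)=(s-\Lambda\Gamma(v),v),\qquad p(u_0,v)=\nu(u_0)r(v),\qquad q_\pm=(1\pm\rho\Gamma(v))\,p.$$

Put

$$\varepsilon=r(|\Gamma|<1),\qquad \eta=\|(\Gamma r)*\gamma\|_{L^1},\qquad \Delta=\rho(1-\varepsilon)\big(2\mathbb E_\nu g(u_0+\Lambda)-1\big).$$

Then

$$F(q_\pm)\le\frac{\varepsilon\sup\|\nabla\Gamma\|^2}{1-\rho},\qquad \mathrm{TV}(q_+*\gamma,q_-*\gamma)\le\eta,\qquad q_+(y=1)-q_-(y=1)\ge\Delta.$$

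Any method using $N\ge0$ unlabeled test inputs has expected risk at least $\frac14(\Delta-(N+1)\eta)_+^2$ on one of $q_\pm$.

*Proof.* We have $F(q_\pm)=\mathbb E_r[\rho^2\|\nabla\Gamma\|^2/(1\pm\rho\Gamma)]$, and $\nabla\Gamma=0$ wherever $|\Gamma|=1$. The total variation distance equals $\rho\eta$.

The function $\ell(t)=2\mathbb E_\nu g(u_0+t)-1$ is odd and increasing. Since $\mathbb E_r\Gamma=0$, the label probabilities differ by $\rho\,\mathbb E_r[\Gamma\,\ell(\Lambda\Gamma)]\ge\Delta$.

Clipping a predictor to $[0,1]$ cannot increase its risk. After clipping, its mean outputs in the two domains differ by at most $(N+1)\eta$, because it depends on $N+1$ inputs including the query. In each domain, Jensen's inequality bounds the distance between the mean output and $q_\pm(y=1)$ by the square root of the expected risk. The two square roots therefore sum to at least $\Delta-(N+1)\eta$. ∎

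### A.1 Proof of the Subcritical and Critical Bounds, Thm. 1

**Proof of (i).** The posterior $p_x$ is $(1-\theta)$-strongly log-concave, and $\nabla\log(q_x/p_x)=\nabla\log(q/p)$. By (3),

$$\mathrm{Err}\le L^2\,\mathbb E_{q*\gamma}W_2^2(q_x,p_x)\le\frac{L^2\,\mathbb E_{q*\gamma}I(q_x\|p_x)}{(1-\theta)^2}=\frac{L^2F}{(1-\theta)^2}.$$

For optimality, take $f=\mathrm{id}$ and $g(s)=s$. Let $s\sim m_{\theta,R}$ in training and $s\sim\mathcal N(0,\tau)$ in testing. In both domains let $v\sim\mathcal N(0,I/\theta)$ independently.

As $R\to\infty$, Lemma 3(a) and dominated convergence give $\mathbb E_p[s|x]\to x_1/(1-\theta)$ and $F\to(1+\theta\tau)^2/\tau$. Since $\mathbb E_q[s|x]=\tau x_1/(1+\tau)$, Fatou's lemma gives

$$\liminf_{R\to\infty}\frac{\mathrm{Err}}F\ge\frac\tau{(1+\tau)(1-\theta)^2}.$$

Now let $\tau\to\infty$.

**Proof of (ii).** For $0<t\le1$, let $x_t=u+\sqrt t\,\xi$ with $u\sim p$, and let $p^t$ be its density. Define

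$$\varphi_t(x)=\mathbb E[\varphi(u)\mid x_t=x],\qquad \mathcal V(t)=\mathbb E\,\mathrm{Var}(\varphi(u)\mid x_t),\qquad D(t)=\int\|\nabla\varphi_t\|^2p^t.$$

By Lemma 1, it suffices to bound $\mathcal V(1)$ in terms of $\mathbb E_p\|\nabla\varphi\|^2=F/4$. By truncation and convergence in $L^2(p)$, we may assume that $\varphi$ is bounded.

The posterior given $x_t$ is $(1/t-\theta)$-strongly log-concave. Its central moments are therefore bounded uniformly in $x$ and locally uniformly in $t$. The same holds for the spatial derivatives of $\varphi_t$ and for those of $\log p^t$ of order at least two, since they are expressed through posterior cumulants. Also, $\nabla\log p^t=-\mathbb E[\xi|x_t]/\sqrt t$ has all moments. These bounds justify the differentiations and integrations by parts below.

We follow the computation of [4]. Let $\mathcal A=\frac12\Delta+\nabla\log p^t\cdot\nabla$, where $\Delta$ now denotes the Laplacian, and let $\mathsf H_t=\nabla^2\log p^t$. The heat equation gives $\partial_t\varphi_t=\mathcal A\varphi_t$ and

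$$\frac d{dt}\int\psi_t\,p^t=\int\big((\partial_t-\mathcal A)\psi_t\big)\,p^t.$$

Taking $\psi_t=\varphi_t^2$ and then $\psi_t=\|\nabla\varphi_t\|^2$ yields

$$\mathcal V'=D,\qquad D'=\int\big(2\nabla\varphi_t^\top\mathsf H_t\nabla\varphi_t-\|\nabla^2\varphi_t\|_{\rm Frob}^2\big)p^t.$$

The integrated Bochner formula states that

$$\int\big(\|\nabla^2\varphi_t\|_{\rm Frob}^2-\nabla\varphi_t^\top\mathsf H_t\nabla\varphi_t\big)p^t=\int(\Delta\varphi_t+\nabla\log p^t\cdot\nabla\varphi_t)^2p^t\ge0.$$

By (3),

$$\mathsf H_t=t^{-2}\mathrm{Cov}(u|x_t)-t^{-1}I\preceq\frac\theta{1-\theta t}I.$$

Combining these gives $D'\le\theta D/(1-\theta t)$. Hence $(1-\theta t)D(t)$ is nonincreasing.

Since $\nabla\varphi_t=\mathrm{Cov}(\varphi,u|x_t)/t$, Cauchy–Schwarz and (3) give $D(t)\le F/(4(1-\theta t)^2)$. Inequality (3) also gives $\mathcal V(0+)=0$. Letting the initial time tend to zero, we obtain $D(t)\le F/(4(1-\theta t))$, and so

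$$\mathcal V(t)\le\frac F{4\theta}\log\frac1{1-\theta t}. \tag{4}$$

Take $t=1$.

**Proof of (iii).** For $\theta=1$, the proof of (4) applies to every $t<1$. Let $t=1-\delta$ with $\delta\le1/2$. By Pinsker's inequality, $\mathcal N(0,tI)$ and $\mathcal N(0,I)$ are within total variation distance $\delta\sqrt d/2$. Since $0\le\varphi\le\sqrt M$,

$$\mathcal V(1)\le\mathbb E\big(\varphi(u)-\varphi_t(u+\xi)\big)^2\le\mathcal V(t)+\tfrac12M\delta\sqrt d\le\tfrac F4\log\tfrac1\delta+\tfrac12M\delta\sqrt d.$$

Choose $\delta=F/(2F+2M\sqrt d)$. ∎

### A.2 Proof of the Logarithmic Lower Bound, Thm. 2

Let $\theta\in[1/2,1]$, and let $R$ be large with $(1-\theta)R^2\le1$. For $t\ge1$ we have $\Phi(-t)\ge ce^{-t^2/2}/t$. Lemma 3(a) then gives

$$\omega\ge c\,m(0)\int_1^{R/2-1}e^{-(1-\theta)t^2/2}\,\frac{dt}t\ge c'\,m(0)\log R.$$

Take $n=\lceil2/\omega\rceil$. Apply Lemma 5 with $r=m^{\otimes n}$ and $\Gamma=S$ of width 1. The mean of $\Gamma$ is zero by symmetry, and

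$$\varepsilon\le n\,m(|t|<1)\le Cn\,m(0)\le C'/\log R.$$

Conditioning on $|t|$ gives $\|(hm)*\gamma\|_{L^1}\le\mathbb E[1-2\Phi(-|t|)]=1-2\omega$. Therefore $\eta\le(1-2\omega)^n\le e^{-4}$.

Choose $\rho=1/2$ and an absolute constant $\Lambda$ with $\ell(\Lambda)\ge1/2$. For large $R$ we have $\Delta\ge1/8>e^{-4}$. Lemmas 4 and 5 give a regular pair with risk at least $c$ and $F(q_\pm)\le C/\log R$.

For (i), take $R=(1-\theta)^{-1/2}$. For (ii), take $R=\sqrt{\log d}$. Then $n\le Ce^{R^2/4}\le d-1$, and we append coordinates to reach dimension $d$. ∎

### A.3 Proof of the Optimal Exponent, Thm. 3 and Cor. 1

**Upper bound.** Fix $x$. The posterior potential $U(u)=V(u)+\|u-x\|^2/2$ satisfies the assumptions of Lemma 2 with $K=\theta+1$ and $\Theta=\theta-1$. Thus $\kappa=(\theta^2-1)/(2\theta)$. With $\xi=x-u$,

$$T(u)-x=-\frac{\theta\xi+\nabla V(u)}{1+\theta}=-\sqrt\tau\,Y,\qquad \tau=\frac\theta{1+\theta},\qquad Y=\frac{\theta\xi+\nabla V(u)}{\sqrt{\theta(1+\theta)}}.$$

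Take $\delta=2/(\tau w)$ in Lemma 2. On the set $\mathcal G=\{u:\|Y\|^2\le w\}$, we have

$$\tilde U-U\le\kappa\tau w/2+1=(\theta-1)w/4+1.$$

The density proportional to $e^{-\tilde U}$ has Poincaré constant at most $1/\delta+1/K\le w$. Let $c_x\in[0,\sqrt M]$ be the mean of $\varphi$ under it. Using (3) and then $\tilde U\ge U$,

$$\int_{\mathcal G}(\varphi-c_x)^2e^{-U}\le e^{(\theta-1)w/4+1}\int(\varphi-c_x)^2e^{-\tilde U}\le w\,e^{(\theta-1)w/4+1}\int\|\nabla\varphi\|^2e^{-U}.$$

Outside $\mathcal G$, use $(\varphi-c_x)^2\le M$. Normalize by $\int e^{-U}$ and average over $x$. Since $e/4<1$,

$$\mathbb E_{p*\gamma}\mathrm{Var}_{p_x}(\varphi)\le w\,e^{(\theta-1)w/4}F+M\,\mathbb P(\|Y\|^2>w). \tag{5}$$

In the last term, $u\sim p$ and $\xi$ are independent.

To bound this term, note that $V(u-z)\le V(u)-z\cdot\nabla V(u)+\theta\|z\|^2/2$ for every $z$. Together with $\int e^{-V(u-z)}du=1$, this gives $\mathbb E_pe^{z\cdot\nabla V}\le e^{\theta\|z\|^2/2}$. By independence, $\mathbb Ee^{z\cdot Y}\le e^{\|z\|^2/2}$.

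Averaging over $z\sim\mathcal N(0,\lambda I)$ gives $\mathbb Ee^{\lambda\|Y\|^2/2}\le(1-\lambda)^{-d/2}$ for $0\le\lambda<1$. Markov's inequality with $\lambda=1-d/w$ yields

$$\mathbb P(\|Y\|^2>w)\le(ew/d)^{d/2}e^{-w/2}.$$

With (5) and Lemma 1, this proves (2). For the stated rate, choose $w=2\alpha\log(1/F)$. Then $e^{(\theta-1)w/4}F=e^{-w/2}=F^\alpha$.

**Lower bound.** Take $f=\mathrm{id}$, $p=m_{\theta,R}\otimes\nu^{\otimes(d-1)}$ and $q_\pm=(1\pm h(s)/2)\,p$. This is a regular pair. Since $h'$ is supported in $[-1,1]$, Lemma 3(a) gives $F(q_\pm)\le Ce^{-H}$. Bayes' rule gives

$$\mathbb E_{q_\pm}[y|x]-\mathbb E_p[y|x]=\pm\frac{\mathrm{Cov}_{p_x}(g,h)}{2\pm\mathbb E_{p_x}h}. \tag{6}$$

Both $g$ and $h$ are nondecreasing. Writing the covariance with two independent posterior samples, we obtain

$$\mathrm{Cov}_{p_x}(g,h)\ge2\,(g(1)-g(-1))\,p_x(s\ge1)\,p_x(s\le-1).$$

By Lemma 3(b), the two optimal predictors differ by at least $c$ on $\{|x_1|\le1/R\}$. Both test input densities are at least $(p*\gamma)/2$. Hence every predictor satisfies

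$$\mathcal R_{q_+}(\hat y)+\mathcal R_{q_-}(\hat y)\ge ce^{-\alpha H}/R.$$

Choose $R$ so that $Ce^{-H}=F_0$. ∎

**Proof of Cor. 1.** By Tweedie's formula,

$$I(q*\gamma\|p*\gamma)=\mathbb E_{q*\gamma}\big\|\mathbb E_q[\xi|x]-\mathbb E_p[\xi|x]\big\|^2.$$

Split each conditional mean according to whether $\|\xi\|^2\le w$. Since $q*\gamma\le M\,p*\gamma$, the right side is at most

$$12w\,\mathbb E_{q*\gamma}\mathrm{TV}(p_x,q_x)^2+3(1+M)\,\mathbb E\big[\|\xi\|^2\mathbf 1_{\|\xi\|^2>w}\big].$$

The last expectation is $O_d(w^{d/2}e^{-w/2})$. Lemma 1 and (5), with $w=2\alpha\log(1/F_0)$, give the upper bound. For the lower bound, repeat the argument from (6) with $s$ in place of $g(s)$. ∎

**Necessity of overlap.** Keep $Q_0$ on $(-\infty,0]$. Continue it as $H-\theta t^2/2$ on $[0,b]$, and with second derivative $\theta$ beyond $b$, keeping it $C^1$. Mollify, and let $p$ be the resulting density of $s$. Take $f=\mathrm{id}$, logistic $g$, and an independent $v\sim\nu$.

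Let $q\propto\psi(s)^2p$, where $\psi$ is a fixed smooth cutoff equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $b\ge2$, neither $q$ nor $F$ depends on $b$, and $F\le Ce^{-H}$.

For each $x$, the integral $\int_0^be^{(\theta-1)t^2/2+tx_1}dt$ diverges as $b\to\infty$. So the training posterior escapes to $+\infty$, and $\mathbb E_p[y|x]\to1$. Meanwhile $\mathbb E_q[y|x]\le g(1)$. Thus $\liminf_{b\to\infty}\mathrm{Err}\ge(1-g(1))^2$ for every $R$, while $F\to0$ as $R\to\infty$.

### A.4 Proof of the Exponential Failure, Thm. 4

**Step 1: one hidden bit.** Let $\theta_0=\min\{(1+\theta)/2,\,3/2\}\in(1,\theta)$ and $m=m_{\theta_0,R}$. Because $\theta_0>1$, we can fix $\delta\in(0,1/2)$ and $\zeta$ with

$$\frac{\theta_0}{2(1+\theta_0)}<\zeta<\frac{\theta_0}4-\frac{\theta_0\delta^2}2.$$

Put $b=\delta R$ and $n=\lceil e^{\zeta R^2}\rceil$. By Lemma 3, $n\,m(|t|<b)\to0$ and $n\omega\to\infty$ as $R\to\infty$.

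Write $\eta_0=(1-2\omega)^n$, and let $C_1$ be the absolute constant in (8) below. Fix $R$ so large that $b\ge1$ and

$$n\,m(|t|<b)\le\tfrac12,\qquad 8\eta_0^{1/10}\le e^{-1},\qquad C_1\theta/b^2\le(\theta-\theta_0)/2. \tag{7}$$

For $\theta\ge2$ we have $\theta-\theta_0\ge\theta/4$. So $R$ and $n$ can be chosen to depend only on $\min\{\theta,2\}$.

Let $k=\lfloor(d-1)/n\rfloor$. For $v=(v^1,\dots,v^k)\in(\mathbb R^n)^k$, put $\mathbf S(v)=(S(v^1),\dots,S(v^k))$, where $S$ has width $b$.

**Step 2: a code.** View $\{\pm1\}^k$ as a group under coordinatewise multiplication $\odot$. Let $\mathcal C$ be maximal among subgroups whose distinct elements have Hamming distance greater than $k/10$.

Every point lies within distance $k/10$ of $\mathcal C$, since otherwise we could adjoin it. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. Hence $|\mathcal C|\ge2^{0.53k}$. This is the Gilbert–Varshamov argument.

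The group $\mathcal C$ has $|\mathcal C|$ characters. At most $2^{0.47k}$ of them have the form $z\mapsto z^J:=\prod_{j\in J}z_j$ with $|J|\le k/10$. Fix a character $\chi:\mathcal C\to\{\pm1\}$ that is not of this form.

**Step 3: the training density.** Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $a\in[-1,1]^k$, define

$$W(a)=3\theta k\Big(1-\sum_{z\in\mathcal C}\beta\big(40\|a-z\|^2/k\big)\Big),\qquad G(a)=\sum_{z\in\mathcal C}\chi(z)\,\beta\big(20\|a-z\|^2/k\big).$$

Distinct codewords have squared Euclidean distance greater than $2k/5$. So within each sum the terms have disjoint supports. It follows that $W\ge0$, that $W=0$ on $\mathcal C$, and that $|G|\le1$. Moreover, $|G(a)|<1$ implies $W(a)=3\theta k$. Set

$$r=Z^{-1}e^{-W\circ\mathbf S}\,m^{\otimes nk},\qquad\Gamma=G\circ\mathbf S,$$

where $Z$ is the normalizer.

Each bump $B$ in these sums satisfies $|\partial_jB|\le C/k$ and $\|\nabla^2B\|\le C/k$ on $[-1,1]^k$. The rows of the Jacobian $D\mathbf S$ have disjoint supports, so Lemma 4 gives $\|D\mathbf S\|\le C/b$. By the chain rule,

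$$\nabla^2(B\circ\mathbf S)=D\mathbf S^\top(\nabla^2B)\,D\mathbf S+\mathrm{blockdiag}_j\big(\partial_jB\;\nabla^2S(v^j)\big).$$

Using Lemma 4 again and the disjointness of the supports, we obtain an absolute constant $C_1$ with

$$\|\nabla^2(W\circ\mathbf S)\|\le\frac{C_1\theta}{b^2},\qquad\|\nabla\Gamma\|\le\frac{C_1}{b\sqrt k},\qquad\|\nabla^2\Gamma\|\le\frac{C_1}{b^2k}. \tag{8}$$

By (7), $\|\nabla^2\log r\|\le(\theta+\theta_0)/2<\theta$.

**Step 4: the barrier.** By (7) and symmetry, $S=1$ with probability at least $1/4$ under $m^{\otimes n}$. Since $(1,\dots,1)\in\mathcal C$, we have $Z\ge4^{-k}$. Therefore

$$\varepsilon=r(|\Gamma|<1)\le4^ke^{-3\theta k}\le e^{-\theta k}.$$

**Step 5: the noise hides $\Gamma$.** Let $\Psi=Ge^{-W}$. The group structure gives $\Psi(z\odot a)=\chi(z)\Psi(a)$ for $z\in\mathcal C$.

Under $m^{\otimes nk}$, condition on all the magnitudes $|v_i^j|$. The signs are then independent and uniform. Let $\pi_j$ be the product of the signs in block $j$. Then $S(v^j)=\pi_j|S(v^j)|$, and $|S(v^j)|$ is fixed by the conditioning. Expand in the variables $\pi$:

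$$\Psi(\mathbf S(v))=\sum_{J\subseteq[k]}\hat\Psi_J\,\pi^J,\qquad|\hat\Psi_J|\le1.$$

The symmetry of $\Psi$ gives $\hat\Psi_J\,z^J=\chi(z)\hat\Psi_J$ for all $z\in\mathcal C$. By the choice of $\chi$, we get $\hat\Psi_J=0$ whenever $|J|\le k/10$. The case $J=\emptyset$ shows that $\mathbb E_r\Gamma=0$.

Weight the conditional law of $v$ by $\pi^J$ and convolve with $\gamma$. The result is a tensor product. A coordinate of magnitude $t$ in a block of $J$ contributes the factor $\frac12(\gamma(\cdot-t)-\gamma(\cdot+t))$, whose $L^1$ norm is $1-2\Phi(-t)$. Every other factor has norm 1.

The magnitudes are independent, so the product of these norms has expectation $\eta_0^{|J|}$. By the triangle inequality and (7),

$$\eta=\|(\Gamma r)*\gamma\|_{L^1}\le Z^{-1}\sum_{|J|>k/10}\eta_0^{|J|}\le8^k\eta_0^{k/10}\le e^{-k}.$$

**Step 6: the CSG.** Apply Lemma 5 with $\rho=1-k^{-1/4}$ and $\Lambda=k^{1/4}$, and append coordinates to reach dimension $d$. For large $k$, (8) and Step 4 give $F(q_\pm)\le e^{-\theta k}$. Step 5 bounds the total variation distance by $e^{-k}$. Finally, $\Delta\to1$.

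Take $c=1/(4n)$, so that $k\ge2cd$ for large $d$. This gives (i), (ii) and (iii). Since $(e^{cd}+1)\eta\to0$, Lemma 5 also gives (iv).

It remains to check regularity. For each $d$, all derivatives of positive order of $Q$, $\log\nu$, $\Gamma$ and $W\circ\mathbf S$ are bounded, and $1\pm\rho\Gamma$ is bounded away from zero. Together with Step 3, this shows that the pair is regular at level $\theta$. By (8),

$$\|Df-I\|=O(k^{-1/4}),\qquad\|\nabla^2\log(1\pm\rho\Gamma)\|\le\frac{\|\nabla^2\Gamma\|}{1-\rho}+\frac{\|\nabla\Gamma\|^2}{(1-\rho)^2}=O(k^{-1/2}).$$

Since $\det Df=1$, passing to latent coordinates only replaces $\log\nu(u_0)$ by $\log\nu(s-\Lambda\Gamma(v))$. This changes the Hessian bound by $O(k^{-1/4})$. The margin $(\theta-\theta_0)/2$ from Step 3 absorbs both changes for large $k$. The density ratios depend only on $v$, so the Fisher divergences are the same in the two coordinate systems. ∎
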